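# The Communication Cost of Multiple Emitter Localization from Power Spectra Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unsynchronized multi-antenna receivers can jointly localize far more emitters than any one of them can, by sending local correlations to a fusion center that fits a PARAFAC model. This paper asks how much must be sent. We consider $K$ emitters, $L$ spatial lags per receiver, and noise-free correlations. The directions of arrival are only $K$ numbers, yet computing them exactly for generic scenes takes at least $K(K+L)/(2L)$ real numbers. This holds for any number of receivers and frequency bins, and for every interactive protocol with piecewise analytic messages. For consecutive lags and enough receivers and bins, a fixed linear sketch uses about $4LK^2/(L^2-1)$ numbers, which is optimal among such sketches as $K/L\to\infty$. If each receiver reports once, $P$ reports may be corrupt, and $K>3L$, then arbitrary quantizers need $(K/L+2P)(K-3L)\log_2(1/\epsilon)-O(1)$ bits for accuracy $\epsilon\to0$.

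**Index Terms**—Emitter localization, spectra separation, tensor factorization, communication complexity, robust estimation, cognitive radio.

## I. INTRODUCTION

Cooperative sensing consumes the resource it is meant to conserve, since every report occupies spectrum. Fu, Sidiropoulos, Tranter, and Ma [1] showed that receivers need not forward raw samples to separate and localize emitters. Each receiver sends an $L\times F$ array of correlations, indexed by spatial lag and frequency. These arrays are the slabs of a tensor whose PARAFAC decomposition reveals the power spectra and the directions of arrival (DOAs), even when some slabs are corrupt.

Low overhead is one of the stated advantages of that framework, but its limit was left open. With $K\ge L$ emitters, the identifiability condition of [1, Theorem 2] requires at least $K+2-L$ receivers and as many bins. The reports then contain at least $L(K+2-L)^2$ real numbers. A center that wants to steer a beam or find a jammer needs only the $K$ DOAs. One might hope that nonlinear local processing, feedback, or a large pool of receivers could bring the traffic close to $K$.

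Several existing results reduce the traffic. Sørensen and De Lathauwer [2] proved uniqueness for much smaller tensors with a Vandermonde factor. Multi-way compression [3] preserves identifiability, and consensus methods [4] distribute the decomposition. Frugal sensing [5] estimates an aggregate power spectrum from very few bits. These are achievability results. Counting unknowns gives no useful converse, because the spectra and gains need not be recovered. We know of no earlier lower bound for this task beyond $K$.

The closest lower bounds are those of Abelson [6] and of Luo and Tsitsiklis [7], [8], whose model of smooth real-valued messages and use of gradient ranks we adopt. Their inputs vary independently over open sets. Here the slabs share the same spectra and DOAs, so a large network holds highly redundant data, which a protocol may exploit. Quadratic bit lower bounds are known for finding a vector orthogonal to given data [9]. Communication bounds for tensors concern particular arithmetic kernels [10] or noisy spiked models [11].

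**Contributions:** The first contribution is a lower bound of $K(K+L)/(2L)$ real numbers for exact localization by interactive protocols with piecewise analytic messages. For consecutive lags and enough receivers and bins, a scheme based on [2] comes within a factor of nine of it as $K/L\to\infty$. In that regime, the overhead required by [1, Theorem 2] can be cut by a factor of order $L^2$, and no further.

The second contribution concerns the architecture of [1], in which each receiver reports once and up to $P$ reports are corrupt. For fixed linear sketches and consecutive lags, we find the asymptotically optimal constant. For arbitrary quantizers and $K>3L$, we prove a high-accuracy lower bound in bits, with no smoothness assumption.

*Notation:* $\odot$ and $\circ$ are the Khatri–Rao and Hadamard products, $\dagger$ is the pseudoinverse, and $j=\sqrt{-1}$. "Generic" means outside a set of Lebesgue measure zero. A prefix $\delta$ denotes a first-order variation.

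## II. SETUP AND SIGNAL MODEL

We use the noise-free model of [1, Eq. (8)]. There are $N$ receivers with a common lag set $\mathcal Q\subset\mathbb Z$, which is symmetric, contains zero, and has $L\ge3$ elements. The lags are *consecutive* if $\mathcal Q=\{-D,\dots,D\}$, as for uniform and nested arrays.

By conjugate symmetry, each frequency bin carries $L$ real numbers. Let $a(\phi)\in\mathbb R^L$ list the functions $1$, $\cos q\phi$ and $\sin q\phi$ for positive $q\in\mathcal Q$. Receiver $n$ holds the slab

$$G_n=\sum_{k=1}^K B_{nk}\,a(\phi_k)s_k^T=\Phi\,\mathrm{Diag}(b_n)\,S^T\in\mathbb R^{L\times F}. \tag{1}$$

Here $\phi_k\in(-\pi,\pi)$ is the electrical angle of emitter $k$, which we call its DOA. The column $s_k$ of $S$ is its power spectrum, and the row $b_n^T$ of $B$ holds the power gains at receiver $n$. A *scene* is a triple $\theta=(\phi,S,B)$ with $S$ and $B$ entrywise positive. The number $K$ is known.

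**Lemma 1:** *Let $w$ be a real-analytic map on a connected open set, whose values span a real or complex space of dimension $d$. For generic $x_1,\dots,x_K$, any $\min\{d,K\}$ of the vectors $w(x_k)$ are linearly independent.*

*Proof:* The preimage of a proper subspace lies in the zero set of a nonzero analytic function, so it is null. Choose the points one at a time. ∎

In particular, generic scenes have two properties:

- **(G1)** Any $\min\{L,K\}$ columns of $\Phi$ are independent.
- **(G2)** If $\mathcal H$ is a set of at most $K/L$ receivers, then $B_{\mathcal H}\odot\Phi$ has full row rank, where $B_{\mathcal H}$ consists of the corresponding rows of $B$.

## III. A LOW-OVERHEAD SCHEME

We first record a benchmark. Its case $P=0$ is the spatial smoothing argument of [2].

**Theorem 1:** *Let the lags be consecutive, and write $L=u+v$ with positive integers $u,v$. Put $H=\lceil K/u\rceil$ and $m=\lceil K/v\rceil$, and assume $N\ge H+2P$ and $F\ge m$. Let $H+2P$ receivers send their first $m$ bins, for a total of*

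$$c_0=(H+2P)Lm \tag{2}$$

*real numbers. For generic scenes, these reports determine the DOAs even if any $P$ of them are replaced arbitrarily. If the scene has a probability density, then $c_0\log_2(1/\epsilon)+O(1)$ bits give accuracy $\epsilon$ with any prescribed probability below one.*

*Proof:* Write $z_k=e^{j\phi_k}$ and $Z=\mathrm{Diag}(z_k)$. In complex form, the reported entries are $\sum_kB_{nk}S_{fk}z_k^q$. Fix any $H$ reporting receivers. For $t=0,1$, form a matrix with rows $(n,i)$, $0\le i<u$, and columns $(f,i')$, $0\le i'<v$, using lag $q=i+i'+t-D$. It equals $XZ^{t-D}Y^T$, where

$$X_{(n,i),k}=B_{nk}z_k^i,\qquad Y_{(f,i'),k}=S_{fk}z_k^{i'}.$$

By Lemma 1, $X$ and $Y$ have full column rank. Select $K$ rows and columns on which the matrix for $t=0$ is invertible, and call the two submatrices $E_0,E_1$. For every $K$-emitter model with $E_0$ invertible, the eigenvalues of $E_0^{-1}E_1$ are its $z_k$. Hence any such model that agrees with the truth on $H$ reports has the true DOAs.

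The center outputs any $K$-emitter model that fits all but $P$ reports. That model fits at least $H$ uncorrupted ones.

The eigenvalues are generically simple, so they are locally Lipschitz in the entries. With the prescribed probability, the entries, the Lipschitz constants and the reciprocal radii of validity have a common bound. Quantize with step proportional to $\epsilon$, and fit within the quantization error. ∎

For $P=0$, the choice $(u,v)=(D,D+1)$ gives $c_0\sim4LK^2/(L^2-1)$ as $K/L\to\infty$.

## IV. A LOWER BOUND FOR INTERACTIVE PROTOCOLS

### A. Formulation and Main Result

An *interactive protocol* makes finitely many broadcasts in each run, and everyone hears them. There are two kinds of broadcast:

1) A *symbol* from a countable alphabet. It is any measurable function of the speaker's slab and the history, and it is free.
2) A *real number*. It is an analytic function, defined on an open set, of the speaker's slab and the earlier real numbers.

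The symbols sent so far determine who speaks next and which function is used. The output is a measurable function of the transcript. Since branching is free, this model covers arithmetic, comparisons, eigendecompositions and all other semialgebraic local processing.

**Theorem 2:** *Fix any $\mathcal Q$, $N$ and $F$, and any interactive protocol, with no corrupt receivers. For almost every scene at which the protocol outputs the exact DOAs, the following hold:*

1) *At least $K(K+L)/(2L)$ real numbers are sent.*
2) *There are distinct receivers $n_1,\dots,n_{\lfloor K/L\rfloor}$ such that $n_h$ sends more than $K-hL$ real numbers.*

The proof is in Appendix A. Early in a run, whatever a receiver says can be explained by adjusting its $K$ unknown gains, so it imposes no local constraint on the emitters. We examine the first message for which this fails. At that moment, many changes of the spectra leave both the receiver's slab and the transcript unchanged. The receiver's messages must be informative under all these changes, and this forces them to be numerous.

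### B. Remarks

**Remark 1:** The load cannot be spread thinly. If $K\ge L$ and each receiver may send at most $K-L$ real numbers, exact localization fails almost everywhere, however large the network is.

**Remark 2:** If the real messages are rational functions, both conclusions hold even when the protocol outputs only *one* of the DOAs. Indeed, the proof of Lemma 2 below shows that some $d\phi_k$ generically lies in the span of the differentials of the messages. Rational messages extend to almost all scenes and are invariant under relabeling the emitters. Hence every $d\phi_k$ lies in that span, and the rest of Appendix A uses nothing more.

## V. ONE-SHOT REPORTING WITH CORRUPT DATA

In a *one-shot* scheme, each report depends only on the sender's slab. The scheme succeeds at a scene if its output is correct for every replacement of at most $P$ reports. Corrupt reports are arbitrary here, so we do not impose the range condition of [1, Eq. (20)].

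We use the standard minimum-distance observation.

**(O)** Suppose that the scheme succeeds at two scenes whose reports differ at no more than $2P$ receivers. Then one output is correct for both, since corrupting at most $P$ reports in each makes the received data identical.

### A. Linear Sketches

In a *linear sketch*, each receiver sends fixed real linear functionals of its slab. Their number and form may differ between receivers, and they may mix lags and bins arbitrarily.

**Theorem 3:** *Let the lags be consecutive, $K>L$, and $\kappa=K/L$. If a linear sketch with $c$ numbers in total recovers the exact DOAs on a set of scenes of positive measure, despite $P$ corrupt reports, then*

$$c\ \ge\ (K-L)\left(\sqrt{\kappa}+\sqrt{\kappa+2P}\right)^2. \tag{3}$$

*For $P=0$, moreover,*

$$c\ \ge\ \frac{4LK(K-L)}{L^2-1}. \tag{4}$$

The proof is in Appendix B. Bound (4) matches Theorem 1, including the constant, as $K/L\to\infty$.

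For general $P$, take $u=\lceil xL\rceil$ in Theorem 1, with $x=\sqrt\kappa/(\sqrt\kappa+\sqrt{\kappa+2P})$. Then $K/u\le\kappa/x$ and $v\ge(L-2)(1-x)$, so

$$c_0\le\frac{(1+1/\kappa)^2}{1-2/L}\,K\left(\sqrt{\kappa}+\sqrt{\kappa+2P}\right)^2.$$

Thus, given enough receivers and bins, (3) is asymptotically exact as $L$ and $K/L$ grow, uniformly in $P$.

### B. Arbitrary Quantizers

Now let receiver $n$ map its slab to $c_n$ bits by any measurable rule. The output is *$\epsilon$-accurate* if, after relabeling, each DOA is within $\epsilon$ of its estimate.

**Theorem 4:** *Fix $\mathcal Q,N,F,P$, an integer $K>3L$, a probability density on scenes, and $\gamma>0$. There are $C,\epsilon_0>0$ with the following property. If $\epsilon<\epsilon_0$ and a one-shot scheme is $\epsilon$-accurate with probability at least $\gamma$, despite $P$ corrupt reports, then more than $K/L+2P$ receivers satisfy*

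$$c_n\ \ge\ (K-3L)\log_2(1/\epsilon)-C. \tag{5}$$

The proof is in Appendix C. The density may, for example, give $B$ the chi-squared entries of Rayleigh fading.

For consecutive lags, $K\ge4L$, and enough receivers and bins, Theorems 1 and 4 show that each additional bit of accuracy asymptotically costs

$$\Theta\!\left(K^2/L+PK\right)$$

bits of reporting, with absolute implied constants.

## VI. CONCLUSION

In the framework of [1], with consecutive lags, $K\ge L$, and enough receivers and bins, exact localization costs $\Theta(K^2/L)$ real numbers. Interaction and piecewise analytic processing cannot change this order. For one-shot reporting at high accuracy and $K\ge4L$, each tolerated corrupt receiver adds $\Theta(K)$ bits per bit of accuracy.

Two gaps remain. The optimal constant is determined only for linear sketches. The bit bound covers only one-shot schemes, with the network fixed as $\epsilon\to0$.

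## APPENDIX A
## PROOF OF THEOREM 2

There are countably many symbol sequences. It suffices to treat one that occurs, with correct output, on a set $\mathcal E$ of positive measure. This sequence fixes the speakers $\nu_i$ and the real messages

$$y_i=f_i(G_{\nu_i},y_1,\dots,y_{i-1}),\qquad i=1,\dots,c.$$

These equations define an analytic map $y(\theta)$ on an open set containing $\mathcal E$. Take a connected component that meets $\mathcal E$ in positive measure. Each analytic matrix on it has constant rank outside a closed null set. We work at a scene outside these sets for the finitely many matrices below, at which (G1) and (G2) also hold.

**Lemma 2:** *Every variation with $\delta y=0$ has $\delta\phi=0$.*

*Proof:* Otherwise, for some $k$, the generic rank of $d(y,\phi_k)$ exceeds that of $dy$. Near a generic density point of $\mathcal E$, choose a maximal independent set of components of $y$, add $\phi_k$, and complete them to local coordinates. The other components of $y$ are functions of the chosen ones. By Fubini's theorem, some coordinate line in the $\phi_k$ direction meets $\mathcal E$ in positive length. Infinitely many values of $\phi_k$ then share a transcript, whose output lists only $K$ angles. ∎

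Define $T:\mathbb R^K\to\mathbb R^{L\times F}$ and its adjoint by

$$Tb=\sum_kb_ka(\phi_k)s_k^T,\qquad (T^*A)_k=a(\phi_k)^TAs_k.$$

Let $\Lambda_n^t$ be the span of the partial gradients $\nabla_Gf_i$ with $i\le t$ and $\nu_i=n$, and put $R_n^t=\Lambda_n^t\cap\ker T^*$. We omit $t$ when $t=c$. A variation of the scene gives $\delta G_n=\Delta_n+T\delta b_n$, where

$$\Delta_n=\sum_kB_{nk}\left[a'(\phi_k)s_k^T\,\delta\phi_k+a(\phi_k)\,\delta s_k^T\right]. \tag{6}$$

**Lemma 3:** *If $(\delta\phi,\delta S)$ makes $\Delta_n$ orthogonal to $R_n^t$ for every $n$, then some $\delta B$ gives $\delta y_1=\dots=\delta y_t=0$. We may take $\delta b_n=0$ whenever $\Delta_n=0$.*

*Proof:* The functional $A\mapsto\langle A,\Delta_n\rangle$ on $\Lambda_n^t$ vanishes on $R_n^t$, so it factors through $T^*$. Write it as $-\langle T^*A,\delta b_n\rangle$. Then $\delta G_n$ is orthogonal to $\Lambda_n^t$. The chain rule gives $\delta y_i=0$ by induction on $i$. ∎

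Call receiver $n$ *active* at time $t$ if $R_n^t\ne\{0\}$. An active receiver stays active, and each message activates at most one receiver.

*Step 1: More than $K/L$ receivers become active.* Suppose that the final active set $\mathcal H$ is no larger. By (G2), for any $\delta\phi\ne0$ we can solve for $\delta S$ so that $\Delta_n=0$ on $\mathcal H$. All other receivers have $R_n=\{0\}$. Lemma 3 then contradicts Lemma 2.

*Step 2: $\sum_n\dim R_n\ge K$.* Otherwise, with $\delta S=0$, the hypothesis of Lemma 3 imposes fewer than $K$ linear conditions on $\delta\phi$. A nonzero solution again contradicts Lemma 2.

*Step 3: If $n$ is the $h$th receiver to become active and $h\le K/L$, then $\dim T^*\Lambda_n\ge K-hL$.* Let $t$ be its activation time, and let $\mathcal H$ be the $h$ receivers active then, including $n$. Since the ranks are locally constant, there are analytic coefficients $\lambda_i(\theta)$ such that, near our scene,

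$$A(\theta)=\sum_{i\le t,\ \nu_i=n}\lambda_i(\theta)\,\nabla_Gf_i(G_n,y_1,\dots,y_{i-1})$$

is nonzero and satisfies

$$a(\phi_k)^TA(\theta)s_k=0,\qquad k=1,\dots,K. \tag{7}$$

Choose $e\in\mathbb R^F$ with $Ae\neq0$, and put $\alpha=\Phi^TAe$. For any $g\in\ker(B_{\mathcal H}\odot\Phi)$, set $\delta\phi=0$ and $\delta s_k=g_ke$. Then (6) vanishes on $\mathcal H$. Lemma 3 extends this variation so that $\delta G_n=0$ and $\delta y_i=0$ for $i\le t$.

All arguments of the gradients defining $A$ are therefore stationary. Only the coefficients vary, so $\delta A\in\Lambda_n^t$. Differentiating (7) gives

$$\alpha\circ g=-T^*\delta A\in T^*\Lambda_n^t.$$

The map $g\mapsto\alpha\circ g$ is injective on $\ker(B_{\mathcal H}\odot\Phi)$. Indeed, by (G1), $\alpha$ has at most $L-1$ zeros. If $g$ is supported on them and $\Phi\,\mathrm{Diag}(b_n)g=0$, then (G1) gives $g=0$. The kernel has dimension $K-hL$, which proves Step 3.

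Receiver $n$ sends at least $\dim\Lambda_n=\dim T^*\Lambda_n+\dim R_n$ numbers. Steps 1 and 3 thus give assertion 2). Adding Step 2 gives

$$c\ \ge\ K+\sum_{h=1}^{\lfloor K/L\rfloor}(K-hL).$$

If $K=pL+r$ with $0\le r<L$, the sum equals $[K(K-L)+r(L-r)]/(2L)$. Assertion 1) follows. ∎

## APPENDIX B
## PROOF OF THEOREM 3

First let $P=0$. We keep the notation of Appendix A. The spaces $\Lambda_n$ are now fixed, so $R_n$ does not depend on $B$. By Lemma 1, $T^*$ has rank $\min\{K,\dim\Lambda_n\}$ on $\Lambda_n$. Hence the $H$ active receivers together send at least

$$KH+\sum_n\dim R_n \tag{8}$$

numbers. From now on, $n$ ranges over the active receivers. Identify a matrix $A$ with the row-valued function $A(\phi)=a(\phi)^TA$.

By Lemma 2, each $\delta\phi_i$ equals $\sum_n\langle A_n^i,\delta G_n\rangle$ for suitable $A_n^i\in\Lambda_n$. Comparing coefficients of $\delta b_n$ shows that $A_n^i\in R_n$, so inactive receivers indeed contribute nothing. Comparing coefficients of $\delta s_k$ and $\delta\phi_k$ gives

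$$\sum_nB_{nk}A_n^i(\phi_k)=0,\qquad \sum_nB_{nk}(A_n^i)'(\phi_k)s_k=\mathbb 1\{i=k\}. \tag{9}$$

The left sides of (9), over all $k$, define a linear map $J_B$ on $\bigoplus_nR_n$, which depends linearly on $B$. Fix generic $(\phi,S)$. Near a generic $B$, this map has constant rank and (9) is solvable. Using $J_B^\dagger$, we choose the solutions $A^i=(A_n^i)_n$ analytically in $B$.

Let $\tilde A_n^i(z)=z^DA_n^i(\phi)$, where $z=e^{j\phi}$. These are polynomial rows of degree at most $L-1$. Let $m$ be the rank of all these rows over $\mathbb C(z)$, and let $r_k$ be their rank at $z_k$.

*Step 1: $\sum_n\dim R_n\ge m(K-L+1)$.* Differentiating (9) with respect to $B_{nk}$ gives

$$\frac{\partial J_B}{\partial B_{nk}}A^i=-J_B\frac{\partial A^i}{\partial B_{nk}}.$$

The left side has $\big(A_n^i(\phi_k),(A_n^i)'(\phi_k)s_k\big)$ in block $k$ and zeros elsewhere. All these vectors therefore lie in the range of $J_B$, whose dimension is consequently at least $\sum_kr_k$.

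A nonzero $m\times m$ minor of the polynomial rows has degree at most $m(L-1)$. It vanishes at $z_k$ to order at least $m-r_k$. Hence $\sum_k(m-r_k)\le m(L-1)$, which proves Step 1.

*Step 2: With $u=\lceil K/H\rceil$ and $v=L-u$, we have $v\ge1$ and $mv\ge K$.* Since $H(u-1)<K$, there is $g\in\mathbb C^K$ with no zero entry such that

$$\sum_kg_kB_{nk}z_k^l=0\qquad\text{for all } n\text{ and }0\le l\le u-2. \tag{10}$$

To see this, note that any $H(u-1)$ columns of the system are independent, by Lemma 1. Its kernel thus lies in no coordinate hyperplane. Now define

$$W_i(z)=\sum_n\left(\sum_k\frac{g_kB_{nk}}{z-z_k}\right)\tilde A_n^i(z).$$

The first equation in (9) cancels every pole, so $W_i$ is a polynomial row. By (10), each bracket is $O(z^{-u})$ at infinity, so $\deg W_i\le v-1$.

Since $\tilde A_n^i(z_k)s_k=0$, we have

$$W_i(z_k)s_k=g_k\sum_nB_{nk}(\tilde A_n^i)'(z_k)s_k.$$

By (9), this is nonzero exactly when $i=k$. Thus $W_1,\dots,W_K$ are linearly independent over $\mathbb C$, and $v\ge1$.

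The $W_i$ lie in a $\mathbb C(z)$-space of dimension $m$, on which projection to some $m$ coordinates is injective. Each coordinate has at most $v$ coefficients. Hence $K\le mv$.

*Step 3: Counting.* By (8) and Step 1, the active receivers send at least $(K-L)(H+m)$ numbers. Since $L$ is odd,

$$H+m\ \ge\ \frac Ku+\frac Kv=\frac{KL}{uv}\ \ge\ \frac{4KL}{L^2-1}.$$

This proves (4).

For general $P$, delete the $2P$ longest reports. By (O), the others determine the DOAs on the success set. In particular $N>2P$, and the preceding argument applies to the remaining reports. One of the $H$ active receivers sends at least $(K-L)(H+m)/H$ numbers, and so does each deleted receiver. Therefore

$$c\ge(K-L)(H+m)(1+2P/H).$$

Step 2 gives $1/H+1/m\le1/\kappa$. So $\xi=H-\kappa$ is positive and $H+m\ge H^2/\xi$. Consequently,

$$\frac{c}{K-L}\ \ge\ \frac{H(H+2P)}{\xi}=\xi+\frac{\kappa(\kappa+2P)}{\xi}+2\kappa+2P.$$

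The arithmetic–geometric mean inequality gives (3). ∎

## APPENDIX C
## PROOF OF THEOREM 4

Put $s=K-3L$. We show that averaging over the gains makes the law of a short report insensitive to small changes of the scene. The second-moment argument follows the transversality method for smoothness of projections; see [12]. Constants $C$ may change from line to line, but never depend on $\epsilon$ or on the scheme.

*Step 1: A reference distribution.* The pairs $(\phi,B)$ satisfying (G1) and (G2) form an open set of full measure. Finitely many compact boxes inside it carry all but $\gamma/2$ of the probability.

For each box, define a reference law in which $(\phi,B)$ is uniform and $X=S^T$ is an independent standard Gaussian matrix. Extend the quantizers measurably to all real slabs. The given law, restricted to a box, is absolutely continuous with respect to the reference law. Hence, for one of the boxes, the success set has reference probability at least some $\gamma'>0$, independent of $\epsilon$ and of the scheme. We use this reference law from now on. Properties (G1) and (G2) hold uniformly on the box.

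Suppose that at most $K/L+2P$ receivers have $2^{c_n}>\eta\epsilon^{-s}$, where $\eta$ is chosen later. Delete the $\min\{2P,N\}$ longest reports. The remaining receivers above the threshold form a set $\mathcal H$ of size at most $K/L$. Call the other remaining receivers *light*.

For each tuple of remaining reports that arises from a successful scene, list the DOAs of one such scene. By (O), with probability at least $\gamma'$, the true $\phi_1$ is within $2\epsilon$ of one of the $K$ listed angles.

*Step 2: Transversality.* Fix $\phi$ and a light receiver, and put $M_b=\Phi\,\mathrm{Diag}(b)$. Draw two independent gain vectors $b,b'$ for this receiver. Let $\sigma$ and $\rho$ be the sine and cosine of the smallest principal angle between the row spaces of $M_b$ and $M_{b'}$. We claim that

$$\Pr\{\sigma\le t\}\le Ct^s\qquad(t>0). \tag{11}$$

We may assume $t\le1$. If $\sigma\le t$, then $b'\circ\Phi^Tx$ is within $Ct$ of the row space of $M_b$ for some unit vector $x$. After enlarging $C$, we may take $x$ from a fixed $t$-net of size at most $Ct^{-(L-1)}$.

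By uniform (G1), at least $K-L+1$ entries of $\Phi^Tx$ are bounded away from zero. On $K-L+1$ such coordinates, $b'\circ\Phi^Tx$ has bounded density and bounded support. Its probability of lying within $Ct$ of a given subspace of dimension at most $L$ is at most $Ct^{K-2L+1}$. A union bound gives $Ct^{s+2}$, which proves (11).

*Step 3: Smoothing.* For this receiver, let $\chi_{y,b}(X)$ indicate that the slab $M_bX$ produces report $y$. Given $(\phi,X)$, the law of the report is the vector $\pi(\phi,X)$ with entries $\pi_y=\mathbb E_b\chi_{y,b}$. For $0<\tau\le1/2$, define the Ornstein–Uhlenbeck operator

$$Uf(X)=\mathbb E_{X'}f\left(e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,X'\right),$$

where $X'$ is an independent standard Gaussian matrix.

We use the following facts about Hermite expansions [13]. The degree-$l$ component $\Pi_lf$ corresponds isometrically to a symmetric $l$-tensor, and $U$ multiplies it by $e^{-l\tau}$. If $f$ depends only on the projection of $X$ onto a subspace $V$, this tensor lies in $V^{\otimes l}$. It follows that

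$$|\langle\Pi_l\chi_{y,b},\Pi_l\chi_{y,b'}\rangle|\le\rho^l\,\|\Pi_l\chi_{y,b}\|_2\,\|\Pi_l\chi_{y,b'}\|_2.$$

Also, $\sum_{y,l}\|\Pi_l\chi_{y,b}\|_2^2=1$ and $\rho\le e^{-\sigma^2/2}$. The Cauchy–Schwarz inequality now gives

$$\begin{aligned}\sum_y\|(I-U)^K\pi_y\|_2^2&\le\mathbb E_{b,b'}\sup_l\,(1-e^{-l\tau})^{2K}\rho^l\\&\le\mathbb E_{b,b'}\min\left\{1,(C\tau/\sigma^2)^{2K}\right\}\le C\tau^{s/2}.\end{aligned}$$

The last inequality follows by summing (11) over dyadic ranges of $\sigma/\sqrt\tau$, since $4K>s$. There are at most $\eta\epsilon^{-s}$ possible reports, so

$$\mathbb E_X\|(I-U)^K\pi(\phi,X)\|_1\le C\left(\eta\epsilon^{-s}\tau^{s/2}\right)^{1/2}. \tag{12}$$

*Step 4: Moving one DOA.* Fix $B_{\mathcal H}$. Let $\phi$ and $\phi'$ lie in the box and differ only in the first entry, by at most a small number $w$. Let $M,M'$ be the corresponding matrices $B_{\mathcal H}\odot\Phi$, and put

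$$\Gamma=I+(M')^\dagger(M-M'),$$

with $\Gamma=I$ if $\mathcal H$ is empty. By uniform (G2), $M'\Gamma=M$ and $\|\Gamma-I\|\le Cw$. Thus $(\phi,X)$ and $(\phi',\Gamma X)$ give identical slabs on $\mathcal H$. Moreover, the laws of $X$ and $\Gamma X$ are within $Cw$ in total variation.

For a light receiver, write

$$\pi=(I-U)^K\pi+\sum_{i=1}^K(-1)^{i+1}\binom Ki U^i\pi.$$

The first term is controlled by (12). It has $\ell_1$ norm at most $2^K$ everywhere, so evaluating it at $(\phi',\Gamma X)$ adds at most $Cw$ to that bound.

Each $U^i\pi$ is the law of the report produced by a slab that is Gaussian given $b$, with covariance at least $(\tau/C)I$. Passing from $(\phi,X)$ to $(\phi',\Gamma X)$ changes its mean by at most $Cw\|X\|_F$ and its covariance by a relative amount at most $Cw$. Its law therefore changes by at most $Cw(1+\|X\|_F/\sqrt\tau)$ in total variation.

Given $X$, the light reports are independent. Summing over receivers, the joint laws of the remaining reports under $\phi$ and $\phi'$ differ in total variation by at most

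$$\beta=C\left[w/\sqrt\tau+\left(\eta\epsilon^{-s}\tau^{s/2}\right)^{1/2}\right].$$

*Step 5: Contradiction.* Take $w=\lambda\epsilon$ and $\tau=\lambda^4\epsilon^2$. Partition the range of $\phi_1$ into intervals of length between $w/2$ and $w$. Condition on the interval, on the other DOAs, and on $B_{\mathcal H}$.

By Step 4, the reports can be replaced by ones independent of $\phi_1$ at a cost of $\beta$ in probability. A list of $K$ angles independent of $\phi_1$ comes within $2\epsilon$ of it with probability at most $8K/\lambda$. Step 1 therefore gives

$$\gamma'\le\frac{8K+C}{\lambda}+C\sqrt\eta\,\lambda^s.$$

Choose $\lambda$ large and then $\eta$ small, so that this inequality is false. Finally choose $\epsilon_0$ small enough for the conditions on $w$ and $\tau$. The contradiction shows that more than $K/L+2P$ receivers have $2^{c_n}>\eta\epsilon^{-s}$, which is (5). ∎

## REFERENCES

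[1] X. Fu, N. D. Sidiropoulos, J. H. Tranter, and W.-K. Ma, "A factor analysis framework for power spectra separation and multiple emitter localization," *IEEE Trans. Signal Process.*, vol. 63, no. 24, 2015.

[2] M. Sørensen and L. De Lathauwer, "Blind signal separation via tensor decomposition with Vandermonde factor: Canonical polyadic decomposition," *IEEE Trans. Signal Process.*, vol. 61, no. 22, 2013.

[3] N. D. Sidiropoulos and A. Kyrillidis, "Multi-way compressed sensing for sparse low-rank tensors," *IEEE Signal Process. Lett.*, vol. 19, no. 11, 2012.

[4] A. Y. Kibangou and A. L. F. de Almeida, "Consensus-based in-network computation of the PARAFAC decomposition," arXiv:1406.1572, 2014.

[5] O. Mehanna and N. D. Sidiropoulos, "Frugal sensing: Wideband power spectrum sensing from few bits," *IEEE Trans. Signal Process.*, vol. 61, no. 10, 2013.

[6] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, no. 2, 1980.

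[7] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, no. 5, 1993.

[8] Z.-Q. Luo and J. N. Tsitsiklis, "Data fusion with minimal communication," *IEEE Trans. Inf. Theory*, vol. 40, no. 5, 1994.

[9] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

[10] G. Ballard, N. Knight, and K. Rouse, "Communication lower bounds for matricized tensor times Khatri-Rao product," arXiv:1708.07401, 2017.

[11] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526, 2022.

[12] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Math. J.*, vol. 102, no. 2, 2000.

[13] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.
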